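\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tcolorbox}
\usepackage[round]{natbib}
\tcbset{boxsep=0mm,boxrule=0pt,colframe=white,colback=black!4,arc=0mm,left=1mm,right=1mm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Principle of Least Index for Nesterov's Accelerated Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On long time intervals, Nesterov's flow is typically a saddle point of its action. We ask how much of a saddle a fast flow has to be. We allow every nonnegative time-dependent damping, and measure the failure of minimality by the Morse index $N$, the number of independent directions in which the action decreases. On $\beta$-smooth convex losses, starting at distance $R$ from a minimizer, the best worst-case error in time $T$ is of order $\beta R^2/(1+\sqrt\beta\,T+N^2)$ for $N\le\sqrt\beta\,T/\pi$. For flows that minimize the action, it is exactly $\beta R^2/(2+\pi\sqrt\beta\,T)$ whenever $\sqrt\beta\,T$ is a multiple of $\pi/2$. Our main result concerns dampings that beat gradient descent by an unbounded factor, however slowly this factor grows. All of them need at least the index that the damping $3/t$ needs for the same accuracy, leading constant included. The damping $2\sqrt\mu$ has the same property on $\mu$-strongly convex quadratics. Thus Nesterov's flow asymptotically minimizes the index of the action among accelerated flows.
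\end{abstract}

\section{Introduction}
We consider the minimization of a convex loss $f:\R^d\to\R$ with $\beta$-Lipschitz gradient and a minimizer $x^*$, by means of the momentum flow
\begin{equation}
\ddot X+a(t)\dot X+\nabla f(X)=0,\qquad X(0)=x_0,\quad \dot X(0)=0 .
\label{eq:ode}
\end{equation}
The damping $a\ge0$ is fixed in advance on an interval $(0,T]$, and $R=\|x_0-x^*\|$.

\paragraph{Accelerated flows.} For $a=3/t$, Eq.~\eqref{eq:ode} models the method of \citet{nesterov}, and \citet{su} proved that
\begin{equation}
f(X(T))-f(x^*)\le 2R^2/T^2 .
\label{eq:su}
\end{equation}
In this model, time $T$ corresponds to $\sqrt\beta\,T$ iterations with step size $1/\beta$. An error of order $\beta R^2/(\sqrt\beta\,T)$ is therefore the rate of gradient descent. For $\mu$-strongly convex losses, the accelerated choice is $a=2\sqrt\mu$.

\paragraph{The action and its saddle points.} If $\dot m=am$, then Eq.~\eqref{eq:ode} is the Euler--Lagrange equation of
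\begin{equation}
J[Y]=\int_0^T m(t)\Big(\tfrac12\|\dot Y\|^2-f(Y)\Big)dt .
\label{eq:action}
\end{equation}
After a change of time, the Euclidean Bregman Lagrangians of \citet{wibisono} have this form. \citet{zhang} computed the second variation on quadratic losses. They found that the path is a saddle point on long intervals for $a=3/t$ and for constant $a<2\sqrt\beta$. It is a minimizer for constant $a\ge2\sqrt\beta$, which does not accelerate. From these cases they suggested that minimizing the action cannot account for acceleration. \citet{morteza} recently showed that for $a=3/t$ and $f=\|x\|^p/p$, $p\ge2$, a nonconstant path is eventually a local minimizer exactly when $p=4$.

\paragraph{How much of a saddle?} These works fix the damping and decide whether the path is minimal. They leave open whether some other damping accelerates while minimizing the action, or while having only a few descent directions. We therefore count the descent directions, and ask for the least number with which a given accuracy can be reached in a given time. To our knowledge, this question has not been considered. The count is the Morse index $N$ of $J$ in a direction of curvature $\beta$ (Sec.~\ref{sec:background}).

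\paragraph{Related ideas.} \citet{ghisi} showed that pulses of damping a quarter period apart make a linear oscillator decay at any prescribed rate. Strong pulses amount to frictionless motion with velocity resets, which has been studied as an optimizer \citep{teel,wang,fu}. For $n$ flights of length $\delta\le1/\sqrt\beta$, \citet{fu} prove the error bound $34R^2/(\delta^2n)$. We will need, and prove, the exact bound for $\delta=\pi/(2\sqrt\beta)$. The closest analogue of our lower bounds that we know is in approximation theory, where Markov's inequality improves for real-rooted polynomials with few zeros in the interval \citep{erdos,borwein}. Other borrowed tools are credited where they are used.

\paragraph{Our contributions.} We optimize over all nonnegative dampings, with no regularity beyond local integrability.\footnote{If $a$ may be negative, a short pulse can amplify the velocity at will, and $T$ no longer measures effort.}
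\begin{enumerate}
\item In Sec.~\ref{sec:reach} we show that the worst-case error is at least $\beta R^2/\big(2+\pi\sqrt\beta\,T+\pi^2N(2N+1)\big)$. Hence \textbf{no damping of bounded index accelerates}. The bound is tight within a factor $10$ for $\pi N\le\sqrt\beta\,T$ (Cor.~\ref{cor:tradeoff}).
\item In Sec.~\ref{sec:exact} we find the exact best error among flows that minimize the action.
\item In Sec.~\ref{sec:chain} we prove that reaching the error $\eps\beta R^2$ in time $\sqrt\beta\,T=o(1/\eps)$ requires $N\ge(1-o(1))\frac1\pi\sqrt{2/\eps}$. \textbf{The damping $3/t$ attains this bound.} The same proof shows that no damping improves the constant $2$ in Eq.~\eqref{eq:su} as $T\to\infty$.
\item In Sec.~\ref{sec:strong} we prove the corresponding statement for $a=2\sqrt\mu$ on strongly convex quadratics.
\end{enumerate}

\section{Background on the Morse index}
\label{sec:background}
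From now on $\beta=1$. The general case follows by replacing $f$ with $f/\beta$ and $T$ with $\sqrt\beta\,T$.

\paragraph{Dampings and paths.} A \emph{damping with horizon $T$} is a function $a:(0,T]\to[0,\infty)$ that is integrable on compact subsets of $(0,T]$. Its weight $m(t)=\exp(-\int_t^Ta)$ is positive and nondecreasing. The \emph{path} from $x_0$ is the solution of
\begin{equation}
\dot X(t)=-\int_0^t\frac{m(s)}{m(t)}\nabla f(X(s))\,ds,\qquad X(0)=x_0 .
\label{eq:volterra}
\end{equation}
The kernel lies in $[0,1]$, so Picard iteration gives a unique $\mathcal C^1$ solution. It satisfies Eq.~\eqref{eq:ode} almost everywhere, and its energy $f(X)+\frac12\|\dot X\|^2$ is nonincreasing. We write $\phi_\lambda$ for the path of $f(x)=\lambda x^2/2$ from $x_0=1$, and set $\phi=\phi_1$. The \emph{error} of the damping is
\[
\eps=\sup\frac{f(X(T))-f(x^*)}{\|x_0-x^*\|^2},
\]
where the supremum is over all dimensions, all convex $1$-smooth $f$ with a minimizer $x^*$, and all $x_0\ne x^*$.

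\paragraph{Second variation.} We use Lipschitz perturbations $h$ with $h(T)=0$. The initial point is free, since starting at rest is the natural boundary condition there. For scalar $h$, put $Q(h)=\int_0^Tm(\dot h^2-h^2)dt$. The \emph{index} $N$ of the damping is the largest dimension of a subspace on which $Q$ is negative definite. The first variation vanishes at a path $X$, so smoothness gives
\[
J[X+h]-J[X]\ge\tfrac12\textstyle\sum_{i=1}^dQ(h_i),
\]
with equality for $f=\|x\|^2/2$. Thus $N$ is the worst-case number of descent directions per coordinate. In particular, \emph{$N=0$ if and only if every path of every convex $1$-smooth loss minimizes the action}.

\paragraph{Conjugate points.} We recall the Morse index theorem in our setting. We include the proof because $a$ may be singular at $0$.

\begin{lemma}[Index theorem]
\label{lem:morse}
$N$ is the number of zeros of $\phi$ in $(0,T)$.
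\end{lemma}
\begin{proof}
The zeros of $\phi$ are simple. Let $z_1,\dots,z_k$ be those in $(0,T)$. If $h$ vanishes at every $z_i$ and at $T$, integrating
$m(\dot h^2-h^2)=m(\dot h-h\dot\phi/\phi)^2+\frac{d}{dt}(mh^2\dot\phi/\phi)$
gives $Q(h)\ge0$. So $N\le k$. Conversely, let $\psi_i=\phi\mathbf 1_{[0,z_i]}$. The bilinear form of $Q$ satisfies $Q(\psi_i,h)=m(z_i)\dot\phi(z_i)h(z_i)$. Hence $Q(\psi_i,\psi_j)=0$, and we can choose $h_j$ so that $(Q(\psi_i,h_j))_{i,j}$ is the identity matrix. For small $c>0$, the Gram matrix of the functions $\psi_i-ch_i$ under $Q$ is then negative definite.
\end{proof}

For $a=3/t$, the function $t^{3/2}\phi$ vanishes at $0$ and solves $\ddot\psi+(1-\frac{3}{4t^2})\psi=0$. By Sturm comparison its zeros are at least $\pi$ apart. Together with Eq.~\eqref{eq:su}, this gives
\begin{equation}
N\le T/\pi\quad\text{and}\quad\eps\le2/T^2\qquad\text{for }a=3/t .
\label{eq:nesterov}
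\end{equation}

\paragraph{Remarks on the definition.} Pinning both endpoints, as \citet{zhang} do, imposes one more linear condition on $h$. This lowers $N$ by at most one and affects none of our asymptotic statements. Also, error and index can be witnessed by the same path. Replacing $f(x)$ with $f(x)+z^2/2$ and starting at $z=0$ leaves the error unchanged, and gives the path at least $N$ descent directions.

\section[Analysis of the index on convex losses]{Analysis of the index on convex losses: optimality of the damping $\boldsymbol{3/t}$}
\label{sec:convex}
Let $\E(T,N)$ be the infimum of the error over dampings with horizon at most $T$ and index at most $N$. We bound $\E$ from below in Sec.~\ref{sec:reach}, compute it for $N=0$ in Sec.~\ref{sec:exact}, and find its asymptotics for large $N$ in Sec.~\ref{sec:chain}.

\subsection{The index limits the distance travelled under a constant force}
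\label{sec:reach}
The \emph{reach} of an interval $I=[p,q]\subseteq[0,T]$ is
\[
S(I)=\iint_{p<s<t<q}\frac{m(s)}{m(t)}\,ds\,dt=\int_p^qy(t)\,dt,\qquad y(t)=\int_p^t\frac{m(s)}{m(t)}ds .
\]
It is the distance covered during $I$, from rest, under a unit force. Clearly $S(I)\le|I|^2/2$. We now show that the reach can grow faster than linearly only if the index is large.

Let $\theta$ be the Pr\"ufer angle of $\phi$, that is, the continuous argument of $\phi-i\dot\phi$ with $\theta(0)=0$. It is positive for small $t>0$, and
\[
\dot\theta=1-a\sin\theta\cos\theta .
\]
For each integer $j$, the function $u=\theta-j\pi/2$ solves an equation $\dot u=1-bu$ with $|b|\le a$. So $\theta$ meets each multiple of $\pi/2$ at most once, and crosses it upwards. We call the crossing times in $(0,T)$ \emph{breakpoints}. By Lemma~\ref{lem:morse}, $\theta<(2N+1)\pi/2$ on $[0,T)$. Hence \emph{there are at most $2N$ breakpoints}.

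\begin{lemma}[Between breakpoints]
\label{lem:cell}
If $I=[p,q]$ has $p>0$ and no breakpoint in its interior, then
\[
\int_I m\le\frac\pi2\,m(q),\qquad \int_I\frac1m\le\frac{\pi}{2\,m(p)},\qquad S(I)\le\frac\pi4|I| .
\]
The first and third inequalities also hold for $p=0$.
\end{lemma}
\begin{proof}
The case $p=0$ follows by letting $p\downarrow0$. If $\sin\theta\cos\theta\le0$ on $I$, then $\dot\theta\ge1$ and $|I|\le\pi/2$. All three bounds then follow from the monotonicity of $m$.

Otherwise $\eta=\theta-j\pi$ lies in $[0,\pi/2]$ on $I$ for some $j$. Put $\zeta=\pi/2-\eta$ and $\sigma=\sin\eta\cos\eta$, so that $0\le\sigma\le\min(\eta,\zeta)$ and $\dot\eta=1-a\sigma$. Then
\[
\frac{d}{dt}(m\eta)=m\big(1+a(\eta-\sigma)\big)\ge m,\qquad
\frac{d}{dt}\frac\zeta m=-\frac{1+a(\zeta-\sigma)}m\le-\frac1m .
\]
Integrating gives the first two bounds.

For the third, consider $G=\zeta\,(y-\eta/2)_+$, and note that $\dot y=1-ay$. Where $y>\eta/2$,
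\[
\dot G=\frac\pi4-y+a\Big[\sigma\Big(y-\frac\eta2\Big)-\zeta\Big(y-\frac\sigma2\Big)\Big]\le\frac\pi4-y ,
\]
because $\sigma\le\zeta$ and $0<y-\eta/2\le y-\sigma/2$. Almost everywhere on the set where $y\le\eta/2$, we have $\dot G=0\le\pi/4-y$. Since $G(p)=0\le G(q)$, integration gives $\int_Iy\le\frac\pi4|I|$.
\end{proof}

Now let $I$ have $k$ breakpoints in its interior. They cut $I$ into pieces $[p_i,q_i]$, $0\le i\le k$. In the double integral $S(I)$, the pairs $(s,t)$ lying in a common piece contribute at most $\frac\pi4|I|$. Two pieces $i<j$ contribute at most $\frac{\pi^2}4m(q_i)/m(p_j)\le\frac{\pi^2}4$. Therefore
\begin{equation}
S(I)\le\frac\pi4|I|+\frac{\pi^2}8k(k+1).
\label{eq:reach}
\end{equation}
Equality holds for $a=0$ and $I=[0,(k+1)\pi/2]$. To pass from reach to error, we use the Huber loss, as \citet{drori} did for gradient descent.

\begin{tcolorbox}
\begin{proposition}[No acceleration with bounded index]
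\label{prop:huber}
Every damping with horizon $T$ and index $N$ has error
\[
\eps\ge\frac1{4S([0,T])+2}\ge\frac1{2+\pi T+\pi^2N(2N+1)} .
\]
\end{proposition}
\end{tcolorbox}
\begin{proof}
Let $S=S([0,T])$ and $g=1/(2S+1)$. Let $f(x)=x^2/2$ for $|x|\le g$, and $f(x)=g|x|-g^2/2$ otherwise. The curve $X(t)=1-gS([0,t])$ decreases to $g(S+1)\ge g$, so it is the path from $x_0=1$. Its final loss is $g^2(S+\frac12)=1/(4S+2)$. Now apply Eq.~\eqref{eq:reach} with $k\le2N$.
\end{proof}

\subsection{The exact rate of flows that minimize the action}
\label{sec:exact}
A constant damping $a\ge2$ has index zero, but also $y\le1/2$, so its error is at least $1/(2+2T)$. To match Prop.~\ref{prop:huber}, we use frictionless flights separated by velocity resets. Put
\[
\delta=\pi/2,\qquad \tau=\delta^2/2=\pi^2/8 .
\]
The next lemma shows that a flight of length $\delta$ obeys tight descent inequalities with effective step size $\tau$.

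\begin{lemma}[One flight]
\label{lem:flight}
Let $f$ be convex and $1$-smooth, with $\min f=f(0)=0$. Let $\ddot X=-\nabla f(X)$, $X(0)=x$, $\dot X(0)=0$. Put $x_+=X(\delta)$, $g=\nabla f(x)$ and $g_+=\nabla f(x_+)$. Then
\begin{enumerate}
\item[(a)] $\|g_+\|\le\|g\|$;
\item[(b)] $f(x_+)\le f(x)-\tau\|g_+\|^2$;
\item[(c)] $\frac12\|x_+\|^2+\tau f(x_+)+\frac{\tau^2+\tau}2\|g_+\|^2\le\frac12\|x\|^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Unmarked integrals are over $[0,\delta]$. Let $V=-\dot X$, so that $\dot V=\nabla f(X)$ is Lipschitz, and let $P=-\ddot V$. Cocoercivity of $\nabla f$ and the standard lower bound for smooth convex functions give
\begin{equation}
\ip{P}{V}\ge\|P\|^2\ \text{ a.e.},\qquad \ip{z}{\nabla f(z)}\ge f(z)+\tfrac12\|\nabla f(z)\|^2\ \text{ for all }z.
\label{eq:coco}
\end{equation}

(a) We have $g_+=g-\int P$ and $V(s)=sg-\int_0^s(s-u)P(u)du$. By Eq.~\eqref{eq:coco},
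\[
\ip{g}{P(s)}\ge\frac{\|P(s)\|^2}s+\int_0^s\Big(1-\frac us\Big)\ip{P(u)}{P(s)}du .
\]
Cauchy--Schwarz gives $(\int\|P\|)^2\le\tau\int\|P\|^2/s$. Hence
\[
\|g\|^2-\|g_+\|^2\ge2\int\frac{\|P\|^2}s-2\iint_{u<s}\frac us\ip{P(u)}{P(s)}\ge(2-\tau)\int\frac{\|P\|^2}s\ge0 .
\]

(b) Let $W(s)=V(s)-sg_+$. Then $W(0)=\dot W(\delta)=0$ and $-\ddot W=P$, so $W(s)=\int\min(s,u)P(u)du$. The first inequality of Eq.~\eqref{eq:coco} becomes
\begin{equation}
s\ip{g_+}{P}\ge\ip{P}{P-W}.
\label{eq:coco2}
\end{equation}
Integrating, and using Wirtinger's inequality on $[0,\pi/2]$, we obtain
\[
\ip{g_+}{W(\delta)}\ge\int\|P-W\|^2+\int\big(\|\dot W\|^2-\|W\|^2\big)\ge0 .
\]
By conservation of energy, $f(x)-f(x_+)=\frac12\|\delta g_++W(\delta)\|^2\ge\tau\|g_+\|^2$.

(c) By Eq.~\eqref{eq:coco}, $\frac{d^2}{ds^2}\frac12\|X\|^2\le\|V\|^2-f(X)-\frac12\|\dot V\|^2$. Substitute $f(X)=f(x_+)+\frac12\|V(\delta)\|^2-\frac12\|V\|^2$ and integrate twice. This yields
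\[
\tfrac12\|x\|^2-\tfrac12\|x_+\|^2-\tau f(x_+)\ge B(V):=\frac\tau2\|V(\delta)\|^2+\frac12\int(\delta-s)\big(\|\dot V\|^2-3\|V\|^2\big).
\]
We expand the quadratic form $B$ at $V=sg_++W$. The first term is $B(sg_+)=\frac{\tau^2+\tau}2\|g_+\|^2$. By the integral formula for $W$, the cross term is the inner product of $g_+$ with
\[
\tau\delta\,W(\delta)+\int(\delta-s)(\dot W-3sW)=\int s\,w(s)P(s)\,ds,\qquad w(s)=\Big(\delta-\frac s2\Big)\Big(1+\frac{s^2}2\Big)\ge\frac\delta2 .
\]
By Eq.~\eqref{eq:coco2}, it suffices to prove that $D:=\int w\ip{P}{P-W}+B(W)$ is nonnegative.

Let $\bar w(s)=\frac54+\frac s2$. The derivative of $w-\bar w$ is $-1+\delta s-\frac34s^2$, which is negative because $\delta^2<3$. Its endpoint values are $\delta-\frac54$ and $\frac{\delta^3-5}4$, so $|w-\bar w|\le\frac13$. Completing the square in $P-W$ gives
\[
w\ip{P}{P-W}\ge\bar w\ip{W}{P-W}-\frac{(w-\bar w)^2}{4w}\|W\|^2\ge\bar w\ip{W}{P-W}-\frac{\|W\|^2}{18\delta}.
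\]
Integration by parts gives $\int\bar w\ip{W}{P}=\int\bar w\|\dot W\|^2+\frac14\|W(\delta)\|^2$. Therefore
\[
D\ge\Big(\frac54+\frac\delta2\Big)\int\big(\|\dot W\|^2-\|W\|^2\big)+\Big(\frac\tau2+\frac14\Big)\|W(\delta)\|^2-\int\Big(\delta-s+\frac1{18\delta}\Big)\|W\|^2 .
\]
Write $W=W(\delta)\sin s+U$, where $U$ vanishes at both endpoints. The first integral equals $\int(\|\dot U\|^2-\|U\|^2)\ge3\int\|U\|^2$. In the last one, use $\|W\|^2\le2\|W(\delta)\|^2\sin^2s+2\|U\|^2$ and $2\int(\delta-s)\sin^2s=\tau-\frac12$. We obtain
\[
D\ge\Big(\frac{25}{36}-\frac{\pi^2}{16}\Big)\|W(\delta)\|^2+\Big(\frac{15}4-\frac\delta2-\frac1{9\delta}\Big)\int\|U\|^2\ge0 .\qedhere
\]
\end{proof}

Let $x_1,\dots,x_n$ be the endpoints of $n$ successive flights, each started at rest. Put $g_k=\nabla f(x_k)$ and $A=n\tau$. We combine the three inequalities as in tight analyses of gradient descent \citep{drori,teboulle}. By (a) and (b), $\|g_k\|\ge\|g_n\|$ and $f(x_k)\ge f(x_n)+(n-k)\tau\|g_n\|^2$. Summing (c) therefore gives
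\[
\tfrac12\|x_0\|^2\ge\tfrac12\|x_n\|^2+Af(x_n)+\tfrac{A^2+A}2\|g_n\|^2 .
\]
On the other hand, by Eq.~\eqref{eq:coco},
\[
\tfrac12\|x_n\|^2\ge(A+1)\ip{x_n}{g_n}-\tfrac{(A+1)^2}2\|g_n\|^2\ge(A+1)f(x_n)-\tfrac{A^2+A}2\|g_n\|^2 .
\]
With $T=n\delta$ we have $4A=\pi T$, and the two displays give
\begin{equation}
f(x_n)\le\frac{\|x_0\|^2}{2+\pi T}.
\label{eq:flights}
\end{equation}

\begin{tcolorbox}
\begin{theorem}[The fastest flows that minimize the action]
\label{thm:exact}
If $T$ is a positive multiple of $\pi/2$, then
\[
\E(T,0)=\frac1{2+\pi T}.
\]
\end{theorem}
\end{tcolorbox}
\begin{proof}
The lower bound is Prop.~\ref{prop:huber}. It remains to approximate the resets by dampings of index zero. Let $T=n\delta$. Let $a_\gamma=\gamma^{-2}$ on the intervals $[k\delta-\gamma,k\delta]$, $1\le k\le n$, and $a_\gamma=0$ elsewhere.

Suppose that $\theta\le\gamma/2$ at time $(k-1)\delta$. Then $u=\tan\theta\le2/\gamma$ when the next pulse begins. During the pulse, $\dot u=1+u^2-u/\gamma^2\le1-u/(2\gamma^2)$ as long as $u\le1/(2\gamma^2)$. For small $\gamma$, it follows that $u$ never exceeds $2/\gamma$, and that $\theta\le u\le2\gamma^2+\frac2\gamma e^{-1/(2\gamma)}\le\gamma/2$ at time $k\delta$. By induction $\theta<\pi/2$ on $[0,T]$, so $N=0$.

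As $\gamma\to0$, the kernel $m(s)/m(t)$ converges in $L^1$, by bounded convergence, to the indicator that $s$ and $t$ lie in the same flight. With this limit kernel, Eq.~\eqref{eq:volterra} describes the flights with resets. Along all these curves, $\|\nabla f\|^2\le2(f-\min f)\le R^2$ by the energy inequality. Gr\"onwall's lemma then shows that the endpoints differ by $o(1)R$, and hence the final losses by $o(1)R^2$, uniformly in $d$, $f$ and $x_0$. Eq.~\eqref{eq:flights} completes the proof.
\end{proof}

\subsection{A sharp lower bound on the index of accelerated flows}
\label{sec:chain}
For $N^2\gg T$, Prop.~\ref{prop:huber} gives an error of about $1/(2\pi^2N^2)$, while Eq.~\eqref{eq:nesterov} gives $2/(\pi^2N^2)$. We close this gap with a loss whose coordinates have to be set in motion one after another. It is a weighted version of the smoothed maximum of coordinates used in oracle lower bounds \citep{nemirovski,guzman}.

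Fix a damping with horizon $T$, index $N$ and error $\eps$, and an integer $n\ge1$. Put $c=n(n+1)\eps>0$, and assume for now that $c<1/2$. On $\R^n$, let
\[
f(x)=\max_{g\in\Delta}\Big\{\ip{g}{x}-\tfrac12\|g\|^2\Big\},\qquad\Delta=\Big\{g\ge0:\ \textstyle\sum_{i=1}^n i\,g_i\le c\Big\},\qquad x_0=(1,\dots,1).
\]
The gradient of $f$ is the projection onto $\Delta$. So $f$ is convex and $1$-smooth, with $\min f=f(0)=0$. The optimality conditions for the projection give, for some $\ell=\ell(x)\ge0$,
\[
\partial_if(x)=(x_i-i\ell)_+\in[0,c/i]\qquad(1\le i\le n).
\]
In particular $X_i\le1$ along the path. Let $b_i=\frac i{i+1}+\frac ci<1$. If $x_i\ge b_i$, then $x_i-i\ell\le c/i$ forces $\ell\ge\frac1{i+1}$. Consequently, for $i<n$,
\begin{equation}
X_i(t)\ge b_i\quad\Longrightarrow\quad\partial_{i+1}f(X(t))=0 .
\label{eq:lock}
\end{equation}

By the definition of $\eps$, we have $f(X(T))\le n\eps=c/(n+1)$. Testing the maximum with the $i$-th nonzero vertex of $\Delta$ gives $X_i(T)\le\frac i{n+1}+\frac c{2i}<b_i$. So there is a first time $t_i\in(0,T)$ with $X_i(t_i)=b_i$. By Eq.~\eqref{eq:lock}, coordinate $i+1$ feels no force before $t_i$. Hence $0=t_0<t_1<\dots<t_n<T$.

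On $I_i=[t_{i-1},t_i]$, coordinate $i$ starts at rest and covers the distance $1-b_i$ under a force of at most $c/i$. Thus $1-b_i\le\frac ciS(I_i)$, that is, $S(I_i)+1\ge\frac i{(i+1)c}$. Summing square roots,
\begin{equation}
\rho_n\sqrt{\frac2\eps}\le\sum_{i=1}^n\sqrt{2S(I_i)+2},\qquad\rho_n:=\frac1{\sqrt{n(n+1)}}\sum_{i=1}^n\sqrt{\frac i{i+1}}\ \xrightarrow[n\to\infty]{}\ 1 .
\label{eq:sumroots}
\end{equation}

Let $k_i$ be the number of breakpoints in the interior of $I_i$, so that $\sum_ik_i\le2N$. By Eq.~\eqref{eq:reach} and $2\le\pi^2/4$,
\[
\sqrt{2S(I_i)+2}\le\sqrt{\pi|I_i|/2}+\tfrac\pi2(k_i+1).
\]
Also $\sqrt{2S(I_i)+2}\le|I_i|+2$, since $S(I_i)\le|I_i|^2/2$. Inserting these bounds in Eq.~\eqref{eq:sumroots} and using Cauchy--Schwarz, we find
\begin{equation}
\rho_n\sqrt{2/\eps}\ \le\ 2n+\min\Big\{T,\ \pi N+\sqrt{\pi nT/2}\Big\}.
\label{eq:master}
\end{equation}
If $c\ge1/2$, the left side is at most $2n$. So Eq.~\eqref{eq:master} holds for every damping and every $n\ge1$.

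\begin{tcolorbox}
\begin{theorem}[The damping $3/t$ has the least index]
\label{thm:least}
Consider any sequence of dampings, with horizons $T_j$, indices $N_j$ and errors $\eps_j\to0$. Suppose that it is faster than gradient descent, in the sense that $\eps_jT_j\to0$. Then
\[
\liminf_j\,N_j\sqrt{\eps_j}\ge\frac{\sqrt2}\pi\qquad\text{and}\qquad\liminf_j\,T_j\sqrt{\eps_j}\ge\sqrt2 .
\]
For $a=3/t$ and $T_j\to\infty$, the hypotheses hold and both sequences converge to these bounds.
\end{theorem}
\end{tcolorbox}
\begin{proof}
Multiply Eq.~\eqref{eq:master} by $\sqrt{\eps_j}$, let $j\to\infty$, and then let $n\to\infty$. For $a=3/t$, Eq.~\eqref{eq:nesterov} gives the hypotheses and the matching upper bounds.
\end{proof}

Combining the results of this section, we get the trade-off between time, index and error.

\begin{tcolorbox}
\begin{corollary}[Time, index and error]
\label{cor:tradeoff}
For all $T>0$ and all integers $0\le N\le T/\pi$,
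\[
1\le\big(2+\pi T+\pi^2N(2N+1)\big)\,\E(T,N)\le10 .
\]
Moreover, as $T\to\infty$ with $N=N(T)$ arbitrary,
\[
\E(T,N)\sim\frac1{\pi T}\ \text{ if }\ \frac{N^2}T\to0,\qquad\quad\E(T,N)\sim\frac2{\min\{T,\pi N\}^2}\ \text{ if }\ \frac{N^2}T\to\infty .
\]
\end{corollary}
\end{tcolorbox}
\begin{proof}
Let $n=\lfloor2T/\pi\rfloor$. Thm.~\ref{thm:exact} gives $\E\le1/(2+\pi^2n/2)$; for $n=0$, take $a=0$ and use the energy inequality. Hence $(2+\pi T)\E\le1+\pi^2/4<4$. For $N\ge1$, the damping $3/t$ with horizon $\min\{T,\pi N\}$ gives $\E\le2/\min\{T,\pi N\}^2$. So $\pi^2N(2N+1)\E\le6$ when $\pi N\le T$. With Prop.~\ref{prop:huber}, this proves the two-sided bound and the first equivalence. If $N^2/T\to\infty$, the upper bound shows that $T\E\to0$. Thm.~\ref{thm:least} then applies to nearly optimal dampings and gives the second equivalence.
\end{proof}

\section[Analysis of the index on strongly convex quadratics]{Analysis of the index on strongly convex quadratics: optimality of the damping $\boldsymbol{2\sqrt\mu}$}
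\label{sec:strong}
Let $0<\mu<1$, $\kappa=1/\mu$ and $\Phi(\lambda)=\phi_\lambda(T)$. On quadratics with Hessian eigenvalues in $[\mu,1]$, the worst-case value of $\|X(T)-x^*\|/R$ is
\[
r=\max_{\mu\le\lambda\le1}|\Phi(\lambda)| .
\]
We first show that the index limits the growth of $\Phi$ on the negative axis. We then deduce that $\Phi$ cannot be too small on $[\mu,1]$.

\paragraph{Product formula.} Picard iteration gives $\Phi(\lambda)=\sum_{k\ge0}(-\lambda)^kS_k$ for complex $\lambda$, where $S_0=1$, $S_1=S([0,T])$ and $0\le S_k\le T^{2k}/(2k)!$. So $\Phi$ is entire, with $|\Phi(\lambda)|\le e^{T\sqrt{|\lambda|}}$. If $\Phi(\lambda)=0$, integration by parts gives $\int m|\dot\phi_\lambda|^2=\lambda\int m|\phi_\lambda|^2$, so $\lambda>0$. By Hadamard's factorization theorem,
\[
\Phi(\lambda)=\prod_k(1-\lambda/\lambda_k),\qquad\lambda_k>0,\qquad\sum_k1/\lambda_k=S([0,T]).
\]
The energy inequality gives $|\Phi|\le1$ on $[0,\infty)$. In particular $0<r\le1$.

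\begin{lemma}[Growth]
\label{lem:growth}
For $\xi>0$, we have $\log\Phi(-\xi)\le\frac\pi4T\xi+\pi(N+\frac12)\sqrt\xi$.
\end{lemma}
\begin{proof}
The function $x=\phi_{-\xi}$ is positive and nondecreasing. The breakpoints cut $[0,T]$ into at most $2N+1$ pieces. On a piece $I=[p,q]$,
\[
\dot x(t)\le\frac{m(p)}{m(t)}\dot x(p)+\xi\,y(t)\,x(t),
\]
where the first term is absent if $p=0$. Gr\"onwall's lemma and Lemma~\ref{lem:cell} give
\[
x(q)\le e^{\pi\xi|I|/4}\big(x(p)+\tfrac\pi2\dot x(p)\big),\qquad\dot x(q)\le\dot x(p)+\tfrac\pi2\xi\,x(q).
\]
Put $Z=(x,\dot x/\sqrt\xi)^\top$ and $c=\frac\pi2\sqrt\xi$. Then, entrywise,
\[
0\le Z(q)\le e^{\pi\xi|I|/4}\begin{pmatrix}1&c\\c&1+c^2\end{pmatrix}Z(p).
\]
This matrix is symmetric, with determinant $1$ and trace $2+c^2\le2\cosh c$, so its norm is at most $e^c$. Multiply over the pieces, starting from $\|Z(0)\|=1$.
\end{proof}

\paragraph{From growth to accuracy.} The next step is a version of the three-lines theorem. Fix $M>1$ and put $\xi=(M^2-1)\mu$. With the Poisson kernel $K_v(u)=\frac v{\pi(u^2+v^2)}$, define the probability density
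\[
\nu(u)=\frac{MK_1(u)-K_M(u)}{M-1}=\frac{M(M+1)}{\pi(u^2+1)(u^2+M^2)},\qquad u\in\R,
\]
and let $\lambda(u)=\mu(1+u^2)$. We claim that for every $s>0$,
\begin{equation}
\int_\R\log\Big|1-\frac{\lambda(u)}s\Big|\,\nu(u)\,du\ge-\frac1{M-1}\log\Big(1+\frac\xi s\Big).
\label{eq:poisson}
\end{equation}
Put $b=s/\mu-1>-1$, so that $1-\lambda(u)/s=\frac{b-u^2}{1+b}$ and $1+\xi/s=\frac{M^2+b}{1+b}$. If $b\ge0$, Poisson's formula gives $\int\log|u^2-b|\,K_v=\log(v^2+b)$, and Eq.~\eqref{eq:poisson} is an equality. If $b=-z^2$ with $0<z<1$, then for $v\ge1$ the same integral is $2\log(v+z)=\log(v^2+b)+\log\frac{v+z}{v-z}$. The extra term is positive and decreasing in $v$, so it contributes positively to the left side of Eq.~\eqref{eq:poisson}. This proves the claim.

Now sum Eq.~\eqref{eq:poisson} over $s=\lambda_k$. The partial sums of $\log|1-\lambda(u)/\lambda_k|$ are at most $\log\Phi(-\lambda(u))\le T\sqrt{\lambda(u)}$, which is $\nu$-integrable. The reverse Fatou lemma therefore gives
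\[
\int_\R\log|\Phi(\lambda(u))|\,\nu(u)\,du\ge-\frac{\log\Phi(-\xi)}{M-1}.
\]
Here $\log|\Phi(\lambda(u))|\le\log r$ for $|u|\le\sqrt{\kappa-1}$, and it is nonpositive elsewhere. Using $\nu(u)\le M(M+1)/(\pi u^4)$ and Lemma~\ref{lem:growth}, we conclude that
\begin{equation}
\Big(1-\frac{2M(M+1)}{3\pi(\kappa-1)^{3/2}}\Big)\log\frac1r\ \le\ \frac{(M+1)\pi T}{4\kappa}+\sqrt{\frac{M+1}{M-1}}\;\frac{\pi(N+\frac12)}{\sqrt\kappa}.
\label{eq:master2}
\end{equation}

\begin{tcolorbox}
\begin{theorem}[The damping $2\sqrt\mu$ has the least index]
\label{thm:strong}
Consider condition numbers $\kappa_j\to\infty$ and dampings with horizons $T_j$, indices $N_j$ and accuracies $r_j\to0$. Suppose that they are faster than gradient descent, in the sense that $T_j=o(\kappa_j\log(1/r_j))$. Then
\[
\liminf_j\frac{N_j}{\sqrt{\kappa_j}\,\log(1/r_j)}\ge\frac1\pi .
\]
For $a=2\sqrt{\mu_j}$ and $T_j/\sqrt{\kappa_j}\to\infty$, the hypotheses hold and the ratio converges to $1/\pi$.
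\end{theorem}
\end{tcolorbox}
\begin{proof}
Divide Eq.~\eqref{eq:master2} by $\log(1/r_j)$, let $j\to\infty$, and then let $M\to\infty$. For $a=2\sqrt\mu$ and $\omega=\sqrt{\lambda-\mu}$, we have $\phi_\lambda(t)=e^{-\sqrt\mu t}(\cos\omega t+\sqrt\mu\,\omega^{-1}\sin\omega t)$. Hence $r=(1+\sqrt\mu\,T)e^{-\sqrt\mu T}$, and $\log(1/r_j)\sim T_j/\sqrt{\kappa_j}$. The zeros of $\phi$ are more than $\pi$ apart, so $N_j\le T_j/\pi+1$.
\end{proof}

\paragraph{The case of index zero.} The hypothesis on $T_j$ cannot be weakened from $o$ to $O$. For the pulses of Thm.~\ref{thm:exact}, which have index zero, $r$ tends to $\cos^n(\frac\pi2\sqrt\mu)\le e^{-\pi T/(4\kappa)}$ as $\gamma\to0$. Conversely, if $N=0$, then $Q(\phi_{\lambda_k})\ge0$ forces $\lambda_k\ge1$. The product formula and Eq.~\eqref{eq:reach} then give $r\ge\Phi(\mu)\ge(1-1/\kappa)^{\pi T/4}$. So, as $\kappa\to\infty$, the best exponential rate of a flow that minimizes the action is asymptotic to $\pi/(4\kappa)$.

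\section{Discussion of the results and open questions}
\label{sec:discussion}
Our analysis gives the following picture.
\begin{enumerate}
\item Acceleration and minimality of the action are incompatible for \emph{every} nonnegative damping, as \citet{zhang} suggested. Even $o(\sqrt T)$ descent directions leave the best error asymptotic to $1/(\pi T)$.
\item The cost of acceleration does not grow gradually with the speed-up. The error $\eps$ can be reached with index $0$ in time about $1/(\pi\eps)$. Reaching it in time $o(1/\eps)$ already takes about $\frac1\pi\sqrt{2/\eps}$ descent directions, as many as reaching it in the optimal time $\sqrt{2/\eps}$.
\item Both of Nesterov's dampings solve an extremal problem for the second variation. To leading order, they have the least index among dampings that are faster than gradient descent and reach the same accuracy.
\end{enumerate}

\paragraph{The intermediate range.} When $N^2$ and $T$ are comparable, Cor.~\ref{cor:tradeoff} determines $\E(T,N)$ only up to a constant factor. The exact constant would show how a flow should divide its time between short flights and accelerated motion.

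\paragraph{Non-quadratic strongly convex losses.} Eq.~\eqref{eq:master2} remains valid when $r$ is the worst case over all $\mu$-strongly convex $1$-smooth losses, provided its first factor is positive. We have shown that the constant $1/\pi$ is attained only for quadratics.

\paragraph{Feedback and discretization.} Our dampings are fixed in advance, our index is a worst case over losses, and time is continuous. We do not know the corresponding trade-off for dampings that react to the path, or for discrete Lagrangians.

\section{Conclusion}
We determined how many descent directions the action of a momentum flow must have for the flow to converge at a given speed. Flows that minimize the action are no faster than gradient descent, up to a constant that we computed exactly. Among flows that are faster by an unbounded factor, Nesterov's have asymptotically the fewest descent directions.

\end{document}
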